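# When can the hybrid WYL–CD conjugate gradient algorithm converge quadratically? Sharp limits near a nondegenerate minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract** Hamel, Benrabia, Ghiat and Guebbai blend the WYL and CD conjugate gradient parameters so as to imitate the Newton direction, and they test for quadratic convergence through the quotients $r_k=\|x_{k+1}-x^*\|/\|x_k-x^*\|^2$. We ask whether any run can pass this test. We consider strong Wolfe steps with $\sigma<1/4$, no restarts, and a minimizer at which the Hessian is Lipschitz and positive definite, with $m$ distinct eigenvalues. The line search is called accurate if the cosine between $g_{k+1}$ and $d_k$ is $O(\|g_k\|)$. For every infinite convergent run with accurate line search, and every choice of blending weights in $[0,1]$, we prove that each sufficiently late block of $m+1$ quotients contains one of order at least $1/\|x_k-x^*\|$, and that $\limsup k\|g_{k+1}\|/\|g_k\|\ge1$. Both $m+1$ and the constant $1$ are optimal. For $r_k$ to approach a positive constant, the line search must repeatedly make angular errors of order at least $\|g_k\|^{1-2^{1-m}}$. Errors of this order suffice, from suitable starting points, if $m\ge2$ and the function is quadratic or the eigenvalues are simple.

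**Keywords** Unconstrained optimization, hybrid conjugate gradient algorithm, quadratic convergence, superlinear convergence, strong Wolfe line search.

**MSC(2010)** 90C30, 65K05, 49M15.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is smooth with gradient $g$. A conjugate gradient method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.2}$$
with $g_k=g(x_k)$. Writing $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, we shall need three formulas for $\beta_k$:
$$\beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k}\quad\text{(conjugate descent [6])},$$
$$\beta_k^{WYL}=\frac{g_{k+1}^T\big(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\big)}{\|g_k\|^2}\quad\text{(Wei, Yao and Liu [17])},$$
$$\beta_k^{P}=\frac{(y_k-s_k)^Tg_{k+1}}{y_k^Td_k}\quad\text{(Perry [12])}.$$

Andrei [1] chose the weight in a convex combination of two parameters by comparison with the Newton direction. Hamel, Benrabia, Ghiat and Guebbai [7] applied this idea to WYL and CD. They report quadratic convergence "in the numerical sense", meaning that the computed quotients
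$$r_k=\frac{\|e_{k+1}\|}{\|e_k\|^2},\qquad e_k=x_k-x^*,\tag{1.3}$$
appear to approach a constant.

The classical theory does not decide whether this can continue forever. With restarts, conjugate gradient methods converge $n$-step quadratically [3], also under sufficiently accurate inexact line searches [10]. Without restarts, Crowder and Wolfe [4] gave a linearly convergent example. The closest earlier result is due to Powell [13]: on a convex quadratic, with an arbitrary initial downhill direction, the usual method either terminates or converges only linearly. More recent work bounds worst-case rates, for conjugate gradients in [5] and for BFGS in [11]. None of these results excludes quadratic convergence for a favorable nonquadratic function, starting point or sequence of weights.

In this paper we study that best case. Let $x^*$ satisfy Assumption 1 of Section 4, and let $m$ be the number of distinct eigenvalues of $\nabla^2f(x^*)$. Put
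$$q_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad \eta_k=\frac{|g_{k+1}^Td_k|}{\|g_{k+1}\|\,\|d_k\|}.$$
A line search is *exact* if $\eta_k=0$ and *accurate* if $\eta_k=O(\|g_k\|)$. For infinite runs converging to $x^*$, with strong Wolfe steps, $\sigma<1/4$ and arbitrary weights in $[0,1]$, we prove the following.

- With accurate line search, $\max_{k\le j\le k+m}r_j\ge\chi/\|e_k\|$ for all large $k$, where $\chi>0$ is a constant (Theorem 4.1 and Corollary 4.1).
- With accurate line search, $\sum q_k=\infty$ and $\limsup kq_k\ge1$. Hence no such run has Q-order above one (Theorem 4.2).
- If $r_k$ has a positive finite limit, then $\eta_k$ is at least a constant times $\|g_k\|^{1-2^{1-m}}$ once in every $m$ late iterations (Corollary 4.1).

Section 5 shows that the block length, the constant $1$ and the exponent are all optimal for the algorithm of [7].

## 2. Hybrid conjugate gradient algorithm

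The parameter under study is
$$\beta_k=(1-\gamma_k)\beta_k^{WYL}+\gamma_k\beta_k^{CD},\qquad\gamma_k\in[0,1].\tag{2.1}$$
The Newton-matching weight of [7, (2.6)] can be written as
$$\hat\gamma_k=\frac{\beta_k^P-\beta_k^{WYL}}{\beta_k^{CD}-\beta_k^{WYL}},\tag{2.2}$$
with $\hat\gamma_k=0$ when the denominator vanishes.

### 2.1. The algorithm

**Step 0.** Fix $0<\delta<\frac12$, $0<\sigma<\frac14$ and $x_0$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2.3}$$

**Step 3.** Choose $\gamma_k\in[0,1]$, form $d_{k+1}$ from (1.2) and (2.1), increase $k$ and return to Step 1.

A *run* is any sequence produced in this way, in exact arithmetic. It is *infinite* if it never stops. A *wylcd run* is one in which $\gamma_k$ is the projection of $\hat\gamma_k$ onto $[0,1]$, as in [7]. In that case $\beta_k$ is the median of $\beta_k^{WYL}$, $\beta_k^{CD}$ and $\beta_k^P$.

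Put $v_k=g_k/\|g_k\|$ and $c_k=v_k^Tv_{k+1}$, so that $\beta_k^{WYL}=q_k^2(1-c_k)$. With exact line search, $-g_k^Td_k=y_k^Td_k=\|g_k\|^2$. Hence $\beta_k^{CD}=q_k^2$, which is the Fletcher–Reeves parameter, and $\beta_k^P=q_k^2-q_kc_k$. A wylcd run with exact line search therefore has
$$\beta_k=q_k^2\big(1-c_k\min\{1,1/q_k\}\big).\tag{2.4}$$
In particular, it uses the pure WYL parameter whenever the gradient norm decreases.

## 3. The sufficient descent condition

The argument of Huang, Wei and Yao [9] for WYL covers all weights.

**Theorem 3.1.** *Along every run, $t_k=-g_k^Td_k/\|g_k\|^2$ satisfies*
$$\frac{1-4\sigma}{1-2\sigma}\le t_k\le\frac1{1-2\sigma}.\tag{3.1}$$

**Proof.** We have $t_0=1$. If (3.1) holds at $k$, then $0\le\beta_k\le q_k^2\max\{2,1/t_k\}$. By (2.3),
$$|t_{k+1}-1|=\frac{\beta_k|g_{k+1}^Td_k|}{\|g_{k+1}\|^2}\le\sigma\max\{2t_k,1\}\le\frac{2\sigma}{1-2\sigma}.\qquad\square$$

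## 4. Convergence properties

**Assumption 1.** *The function $f$ is $C^2$ near $x^*$, $g(x^*)=0$, the matrix $A=\nabla^2f(x^*)$ is positive definite, and $\|\nabla^2f(x)-A\|\le L\|x-x^*\|$ near $x^*$.*

This assumption is in force from now on. It gives
$$g(x)=A(x-x^*)+O(L\|x-x^*\|^2).\tag{4.1}$$
The distinct eigenvalues of $A$ are $\lambda_1<\dots<\lambda_m$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

### The quadratic convergence test

**Theorem 4.1.** *There are $\chi>0$, depending only on $A$ and $\sigma$, and $\bar\varepsilon>0$, depending only on $f$, $x^*$ and $\sigma$, with the following property. If a run has $\|e_k\|\le\bar\varepsilon$ and $g_k,\dots,g_{k+m}\ne0$, then*
$$\max\Big\{\max_{k\le j\le k+m}r_j,\ \max_{k\le j<k+m}\frac{\eta_j}{\|e_j\|}\Big\}\ge\frac{\chi}{\|e_k\|}.\tag{4.2}$$

**Proof.** Renumber so that $k=0$; we shall not use $d_0=-g_0$. Put $R=\chi/\|e_0\|$ and suppose that the left side of (4.2) is less than $R$. Take $\bar\varepsilon$ so small that $R\ge L$ and (4.1) holds for $\|x-x^*\|\le\bar\varepsilon$. The implied constants below depend only on $A$ and $\sigma$, provided $\chi$ is small.

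For $0\le j\le m$, set
$$u_j=\frac{e_j}{\|e_j\|},\qquad\varepsilon_j=R\|e_j\|,\qquad p_j=\frac{\|e_{j+1}\|}{\|e_j\|},\qquad h_j=\frac1{\alpha_j}.$$
Then $p_j\le\varepsilon_j\le\chi$. For $j<m$ we also have $\varepsilon_{j+1}=p_j\varepsilon_j$ and $\eta_j\le\varepsilon_j$. By (4.1),
$$g_j=\|e_j\|\big(Au_j+O(\varepsilon_j)\big),\qquad d_j=-h_j\|e_j\|\big(u_j+O(\varepsilon_j)\big).\tag{4.3}$$
Theorem 3.1 now gives $h_j\asymp1$.

Let $j<m$. By (4.3), $|v_j^Td_j|/\|d_j\|\asymp1$, whereas $|v_{j+1}^Td_j|/\|d_j\|\le\chi$. Thus $2(1-c_j)=\|v_{j+1}-v_j\|^2\asymp1$. Both $\beta_j^{WYL}$ and $\beta_j^{CD}$ are therefore $\asymp p_j^2$, and $\xi_j=\beta_jh_j/p_j\asymp p_j$. Divide the direction recurrence in (1.2) by $\|e_{j+1}\|$, and use also $\eta_j\le\varepsilon_j$. This gives
$$(A-h_{j+1}I)u_{j+1}=-\xi_ju_j+O(\varepsilon_{j+1}),\qquad u_j^TAu_{j+1}=O(\varepsilon_j).\tag{4.4}$$

For $1\le j\le m$, let $\mu_j$ be an eigenvalue of $A$ nearest to $h_j$, and let $P_j$ be the orthogonal projector onto its eigenspace. By (4.4), $(A-h_jI)u_j=O(\varepsilon_{j-1})$, and so
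$$u_j=P_ju_j+O(\varepsilon_{j-1}).\tag{4.5}$$
We claim that
$$P_ju_i=O(\varepsilon_i)\qquad(0\le i<j\le m).\tag{4.6}$$

First take $i=j-1$. Apply $P_j$ to the first relation of (4.4) at index $j-1$, and divide by $\xi_{j-1}\asymp\varepsilon_j/\varepsilon_{j-1}$. We obtain $P_ju_{j-1}=tP_ju_j+O(\varepsilon_{j-1})$ for some scalar $t$. By (4.5) and the second relation of (4.4),
$$u_j^TP_ju_{j-1}=\mu_j^{-1}u_{j-1}^TAu_j+O(\varepsilon_{j-1})=O(\varepsilon_{j-1}).$$
Hence $t=O(\varepsilon_{j-1})$, which proves this case.

Next suppose that $P_ju_{i+1}=O(\varepsilon_{i+1})$. Then (4.4) gives $\xi_iP_ju_i=O(\varepsilon_{i+1})$, that is, $P_ju_i=O(\varepsilon_i)$. Downward induction proves (4.6).

For small $\chi$, (4.5) and (4.6) show that $\mu_1,\dots,\mu_m$ are distinct. They exhaust the spectrum, so $u_0=\sum_jP_ju_0=O(\chi)$. This contradicts $\|u_0\|=1$ when $\chi$ is small enough. □

**Corollary 4.1.** *Let an infinite run converge to $x^*$.*

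*(a) If the line search is accurate, then $\max_{k\le j\le k+m}r_j\ge\chi/\|e_k\|$ for all large $k$.*

*(b) If $r_k\asymp1$, there is $\chi'>0$ such that, for each large $k$, some $j\in\{k,\dots,k+m-1\}$ satisfies $\eta_j\ge\chi'\|g_j\|^{1-2^{1-m}}$.*

**Proof.** In (a) the quotients $\eta_j/\|e_j\|$ are bounded, so (4.2) gives the claim. In (b) the $r_j$ are bounded, so $\eta_j\ge\chi\|e_j\|/\|e_k\|$ for some such $j$. Since $\|e_{i+1}\|\asymp\|e_i\|^2$, we have $\|e_k\|=O(\|e_j\|^{2^{1-m}})$. □

The dimension enters only through $m$. For the extended Rosenbrock function of [2], the Hessian at the solution consists of identical $2\times2$ blocks. With accurate line search, three consecutive quadratic steps are thus eventually impossible in every dimension.

### Superlinear convergence

We now consider an infinite run with
$$x_k\to x^*,\qquad\eta_k=O(\|g_k\|),\qquad q_k\to0.\tag{4.7}$$
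Implied constants may depend on the run. Define
$$b_k=\frac{q_k}{\alpha_k},\qquad D_k=b_kc_k,\qquad\pi_k=\big(1-(1-\gamma_k)c_k\big)\big(1-(1-\gamma_k)q_k\big).$$
The quantity $D_k$ measures the loss of orthogonality between consecutive gradients.

**Lemma 1.** *Under (4.7), $\alpha_k\asymp1$ and $\beta_k=\tau_kq_k^2$, where $\tau_k=1-(1-\gamma_k)c_k+O(\|g_k\|)$. Moreover, with $a_k=1/\alpha_k+\beta_{k-1}/\alpha_{k-1}$,*
$$c_k=-q_{k-1}\big(v_{k+1}^Tv_{k-1}+o(1)\big),\tag{4.8}$$
$$Av_k=a_kv_k-b_kv_{k+1}-\tau_{k-1}b_{k-1}v_{k-1}+O(\|g_k\|),\tag{4.9}$$
$$D_k=\pi_{k-1}D_{k-1}+O(\|g_k\|).\tag{4.10}$$

**Proof.** Since $s_k=-e_k+o(\|e_k\|)$, (4.1) and Theorem 3.1 give $\alpha_k\asymp1$ and $\|d_k\|\asymp\|g_k\|$. As $\beta_k=O(q_k^2)$, we obtain $d_k=-\|g_k\|(v_k+o(1))$. Accuracy gives $g_{k+1}^Td_k=O(\|g_{k+1}\|\|g_k\|^2)$. Hence both $-g_k^Td_k$ and $y_k^Td_k$ equal $\|g_k\|^2+O(\|g_k\|^3)$, which yields the formula for $\tau_k$.

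Now use
$$g_k=-d_k+\beta_{k-1}d_{k-1},\qquad y_k=\alpha_kAd_k+O(\|g_k\|^2).\tag{4.11}$$
Multiplying the first identity by $v_{k+1}^T/\|g_k\|$ gives
$$c_k=O(\|g_k\|)-\tau_{k-1}q_{k-1}\big(v_{k+1}^Tv_{k-1}+o(1)\big).$$
Thus $c_k\to0$ and $\tau_k\to1$. Since $\|g_k\|=o(q_{k-1})$, (4.8) follows. Multiplying the same identity by $A/\|g_k\|$ gives (4.9), because $\beta_{k-1}\|g_{k-1}\|^2=O(\|g_k\|^2)$.

Finally, (4.11) gives
$$g_{k+1}^Tg_k=-g_{k+1}^Td_k+\beta_{k-1}(y_k+g_k)^Td_{k-1}=\alpha_k\beta_{k-1}d_k^TAd_{k-1}+O(\|g_k\|^3).$$
Therefore
$$D_k=\tau_{k-1}\frac{d_k^TAd_{k-1}}{\|g_{k-1}\|^2}+O(\|g_k\|).$$
On the other hand, up to errors $O(\|g_k\|\|g_{k-1}\|^2)$,
$$\alpha_{k-1}d_k^TAd_{k-1}=d_k^Ty_{k-1}=g_k^Tg_{k-1}+(\tau_{k-1}-1)\|g_k\|^2=g_k^Tg_{k-1}\big(1-(1-\gamma_{k-1})q_{k-1}\big).$$
Combining the last two displays, and using $D_{k-1}\|g_{k-1}\|=O(\|g_k\|)$, proves (4.10). □

Since $\pi_k\to1$, we can fix $K$ such that $\pi_k>0$ for $k\ge K$. Put $M_k=\pi_K\cdots\pi_{k-1}$.

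The next lemma shows that the nonlinear terms cannot cancel $D_k$. Its proof uses the recurrence for inner products of Lanczos vectors (see [15]), in the spirit of Powell's treatment of quadratics [13].

**Lemma 2.** *Under (4.7), $D_k/M_k$ converges to a nonzero limit.*

**Proof.** Consecutive terms of the sequence $\|g_k\|/M_k$ have ratio $q_k/\pi_k\to0$. Dividing (4.10) by $M_k$ and summing, we find a number $\ell$ such that
$$D_k=\ell M_k+O(\|g_{k+1}\|),\qquad\|g_{k+1}\|=o(M_k).$$
Suppose that $\ell=0$. Then $c_k=O(\|g_k\|)$ and $\tau_k=1+O(\|g_k\|)$. Since $b_{k-1}\|g_{k-1}\|\asymp\|g_k\|$, the factor $\tau_{k-1}$ may be removed from (4.9).

Put $G_j(k)=v_k^Tv_{k+j}$. We show that $G_j(k)=O(\|g_k\|)$ for each fixed $j\ge1$. The case $j=1$ has just been proved. Let $j\ge2$, and assume the claim for $1,\dots,j-1$. Inserting (4.9) in $v_{k+j}^TAv_{k+1}=v_{k+1}^TAv_{k+j}$ gives
$$\begin{aligned}b_kG_j(k)-b_{k+j}G_j(k+1)={}&(a_{k+1}-a_{k+j})G_{j-1}(k+1)\\&+b_{k+j-1}G_{j-2}(k+1)-b_{k+1}G_{j-2}(k+2)+O(\|g_{k+1}\|).\end{aligned}$$
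For $j=2$ the two terms containing $G_0=1$ cancel. For $j>2$ they are covered by the induction hypothesis. In either case the right side is $O(\|g_{k+1}\|)$.

Multiply by $b_{k+1}\cdots b_{k+j-1}$ and set $I_k=b_k\cdots b_{k+j-1}G_j(k)$. Then
$$I_k-I_{k+1}=O(\|g_{k+j}\|).$$
Since $I_k\to0$ and $q_k\to0$, summation gives $I_k=O(\|g_{k+j}\|)$. But $b_k\cdots b_{k+j-1}\asymp\|g_{k+j}\|/\|g_k\|$, so $G_j(k)=O(\|g_k\|)$.

It follows that the Gram matrix of the $n+1$ vectors $v_k,\dots,v_{k+n}\in\mathbb R^n$ tends to the identity. This is impossible, so $\ell\neq0$. □

**Theorem 4.2.** *Let an infinite run with accurate line search converge to $x^*$, and put $S_k=\sum_{j<k}q_j$.*

*(a) If $q_k\to0$, then $\liminf S_k/\ln k\ge1$.*

*(b) In all cases $\sum q_k=\infty$ and $\limsup kq_k\ge1$. There is no $p>1$ with $\|e_{k+1}\|=O(\|e_k\|^p)$.*

*(c) The run is not Q-superlinearly convergent if $\gamma_k=1$ for all large $k$, or if $n=m=2$.*

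**Proof.** Suppose that $q_k\to0$. By (4.8) and Lemma 2, there is $C>0$ with
$$q_kq_{k-1}\ge CM_k\quad\text{for large }k.\tag{4.12}$$
Fix $\varepsilon>0$. By (4.8), $\ln\pi_k\ge-(1+\varepsilon)(q_k+q_{k-1})$ for large $k$. Hence $M_k$ is at least a constant times $Y_k^{-2}$, where $Y_k=\exp((1+\varepsilon)S_k)$. So (4.12) gives $q_k+q_{k-1}\ge C'/Y_k$ for some $C'>0$, and for large $k$
$$Y_{k+1}-Y_{k-1}\ge(q_k+q_{k-1})Y_{k-1}\ge C'/2.$$
Thus $Y_k$ grows at least linearly. Letting $\varepsilon\to0$ proves (a).

The first two assertions of (b) follow from (a) if $q_k\to0$, and are immediate otherwise. An order $p>1$ would make $\sum q_k$ finite.

For (c), note that Q-superlinear convergence is equivalent to $q_k\to0$, and suppose that it holds. If $\gamma_k=1$ for large $k$, then $M_k$ is eventually constant, contrary to (4.12).

Now let $n=m=2$. By (4.9), $Av_k-v_k/\alpha_k\to0$, and we know that $c_k\to0$. So $v_k$ approaches the two eigendirections alternately, and $1/\alpha_k$ approaches the corresponding eigenvalues. By (4.8), $|D_k|\sim q_kq_{k-1}/\alpha_k$. Lemma 2 gives $D_{k+1}/D_k\to1$, and hence
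$$\frac{q_{k+1}}{q_{k-1}}\sim\frac{\alpha_{k+1}}{\alpha_k}.$$
Along one parity class of $k$, this tends to $\lambda_2/\lambda_1>1$, contradicting $q_k\to0$. □

## 5. Examples and sharpness

All runs in this section are wylcd runs.

### Passing the test by line search errors

**Theorem 5.1.** *Let $m\ge2$, and suppose that $f$ is quadratic or that $m=n$. For every $r>0$ there are infinite wylcd runs, starting arbitrarily close to $x^*$ and converging to it, such that*
$$r_k\to r,\qquad\eta_k=O\big(\|g_k\|^{1-2^{1-m}}\big).$$

**Proof.** Take one unit eigenvector for each distinct eigenvalue, and repeat these vectors with period $m$ to form a sequence $w_k$, with eigenvalues $\nu_k$. Their span $V$ satisfies $g(x)\in V$ for $x\in x^*+V$ near $x^*$. Choose a small $E_0>0$, and put
$$E_{k+1}=rE_k^2,\qquad Q_k=rE_k=E_{k+1}/E_k,$$
so that $Q_{k+1}=Q_k^2$. We seek a run of the form
$$x_k=x^*+E_kz_k,\qquad\alpha_k=1/\omega_k,\qquad\beta_k=\theta_kQ_k^2,\qquad d_k=\omega_kE_k(Q_kz_{k+1}-z_k).$$
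Let $N_k(z)=g(x^*+E_kz)/E_k-Az$, which is $O(Q_k)$ for bounded $z$. The direction recurrence in (1.2) is equivalent to
$$(A-\omega_kI)z_k=\Phi_k,\tag{5.1}$$
where
$$\Phi_k=-N_k(z_k)-\omega_kQ_kz_{k+1}+\theta_{k-1}\omega_{k-1}Q_{k-1}(Q_{k-1}z_k-z_{k-1}).$$
The last term is omitted for $k=0$.

Let $2\rho$ be the minimum of $1$, $\lambda_1$ and the gaps between distinct eigenvalues. Consider sequences satisfying
$$|\omega_k-\nu_k|\le\rho,\qquad z_k\in V,\qquad w_k^Tz_k=1,\qquad\|z_k-w_k\|\le\rho.\tag{5.2}$$
For small $E_0$, both $-g_k^Td_k$ and $y_k^Td_k$ equal $\omega_kE_k^2(z_k^TAz_k+O(Q_k))$ and are positive. Hence the median $\beta_k^{\mathrm{med}}$ of $\beta_k^{WYL}$, $\beta_k^{CD}$ and $\beta_k^P$ depends continuously on $(\omega_k,z_k,z_{k+1})$. It lies in $[0,\Theta Q_k^2]$ for a constant $\Theta$ depending only on $A$.

Let $\mathcal K$ be the set of sequences $(\omega_k,\theta_k,z_k)_{k\ge0}$ satisfying (5.2) and $0\le\theta_k\le\Theta$. It is convex, and compact in the product topology. Define a map on $\mathcal K$ by
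$$\omega_k'=\nu_k-w_k^T\Phi_k,\qquad\theta_k'=\frac{\beta_k^{\mathrm{med}}}{Q_k^2},\qquad z_k'=w_k+\sum_{i=k+1}^{k+m-1}\frac{w_i^T\Phi_k}{\nu_i-\omega_k}\,w_i.$$
The denominators $\nu_i-\omega_k$ have modulus at least $\rho$, and $\Phi_k=O(Q_0)$ uniformly. So the map sends $\mathcal K$ into itself when $E_0$ is small. It is continuous, since each output coordinate depends continuously on finitely many input coordinates.

A continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point [16]. At a fixed point, (5.1) holds and $\beta_k$ obeys the wylcd rule. Furthermore,
$$z_0=w_0+O(Q_0),\qquad z_{k+1}=w_{k+1}+O(Q_k).$$
Uniformly in $k$, we therefore have
$$f(x_{k+1})-f(x_k)=-\tfrac12E_k^2\big(\nu_k+O(Q_0)\big),\qquad g_k^Ts_k=-E_k^2\big(\nu_k+O(Q_0)\big),\qquad g_{k+1}^Ts_k=O(Q_0E_k^2).$$
Thus (2.3) holds for small $E_0$, and we have an infinite wylcd run. It satisfies $r_k=r\|z_{k+1}\|/\|z_k\|^2\to r$.

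It remains to estimate $\eta_k$. Fix $k\ge m-1$, and put $\zeta_s=|w_{k+1}^Tz_s|$. Then $\zeta_{k+1-m}=1$. For $k+1-m<s\le k$, (5.1) gives $\zeta_s=O(Q_s+Q_{s-1}\zeta_{s-1})$, that is,
$$\zeta_s/Q_s=O\big(1+\zeta_{s-1}/Q_{s-1}\big).$$
After $m-1$ applications, $\zeta_k=O(Q_k/Q_{k+1-m})$. Consequently
$$\eta_k=O\big(|z_{k+1}^TAz_k|+Q_k\big)=O(\zeta_k+Q_k)=O\big(Q_k^{1-2^{1-m}}\big).$$
Since $Q_k\asymp\|g_k\|$, the proof is complete. □

The proof works for any continuous rule for the weights. The quadratic convergence therefore owes nothing to (2.2).

### The length of the block

**Proposition 5.1.** *Let $f$ be quadratic and $r>0$. There is a family of starting points tending to $x^*$ whose wylcd runs with exact line search have $r_j\to r$ for $0\le j\le m-2$, and $r_{m-1}=0$. Thus the block of $m+1$ iterations in Theorem 4.1 cannot be shortened.*

**Proof.** On a quadratic, induction gives $c_k=0$, and the run is that of linear conjugate gradients [8]. Let $e_0=\sum_{i=1}^m\epsilon_iw_i$, where now $w_i$ is a unit eigenvector for $\lambda_i$, all $\epsilon_i>0$, and $\epsilon_{i+1}/\epsilon_i\to0$. Then $e_j=U_j(A)e_0$, where $U_j$ minimizes $\sum_i\lambda_iU(\lambda_i)^2\epsilon_i^2$ over polynomials of degree at most $j$ with $U(0)=1$. In particular, $e_m=0$.

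For $j<m$, let $U_j^*(z)=\prod_{i\le j}(1-z/\lambda_i)$ and $K_j=|U_j^*(\lambda_{j+1})|$. Comparison with $U_j^*$ bounds the minimum by $(1+o(1))\lambda_{j+1}K_j^2\epsilon_{j+1}^2$. Hence $U_j(\lambda_i)\to0$ for $i\le j$, and so $U_j\to U_j^*$. The term $i=j+1$ then accounts for the whole bound, up to a factor $1+o(1)$. Therefore $\|e_j\|\sim K_j\epsilon_{j+1}$.

Now choose $K_{j+1}\epsilon_{j+2}=r(K_j\epsilon_{j+1})^2$ for $0\le j\le m-2$, and let $\epsilon_1\to0$. □

### The factorial rate

Powell [14] observed that on $\|x\|^2$ the Fletcher–Reeves method preserves the angle between $d_k$ and $-g_k$. In a wylcd run this angle decays, but only like $1/k$.

**Theorem 5.2.** *Suppose that $A=\lambda I$. Every infinite wylcd run with exact line search that converges to $x^*$ satisfies*
$$\frac1{q_k}=k+\ln k+O(1),\qquad\|g_k\|=\frac1{k!}\exp\Big(-\tfrac12(\ln k)^2+O(\ln k)\Big).$$
*Such runs exist for some smooth strongly convex $f$ on $\mathbb R^2$. Hence the constant $1$ in Theorem 4.2 is optimal.*

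**Proof.** Let $\varphi_k\in[0,\pi/2)$ be the angle between $d_k$ and $-g_k$, and put $T_k=\tan\varphi_k$. Exactness gives
$$\|d_k\|=\frac{\|g_k\|}{\cos\varphi_k},\qquad|c_k|\le\sin\varphi_k,\qquad T_{k+1}=\frac{\beta_k}{q_k\cos\varphi_k}.\tag{5.3}$$
As $f$ decreases, $\|e_{k+1}\|=O(\|e_k\|)$. The mean Hessian along the step is thus $\lambda I+O(\|g_k\|)$. The component of $y_k$ along $d_k$ has length $\|g_k\|\cos\varphi_k$, so its orthogonal component is $O(\|g_k\|^2\cos\varphi_k)$. Hence $g_{k+1}$ equals the projection of $g_k$ onto $d_k^\perp$, up to an error of that size. It follows that
$$q_k=\sin\varphi_k+O(\|g_k\|\cos\varphi_k),\qquad q_kc_k=\sin^2\varphi_k+O(\|g_k\|\cos\varphi_k).\tag{5.4}$$
In particular, $\min\{1,1/q_k\}=1+O(\|g_k\|\cos\varphi_k)$. From (2.4) and (5.3) we obtain
$$T_{k+1}=\Psi(T_k)+O(\|g_k\|),\qquad\Psi(\tan\varphi)=\tan\varphi\,(1-\sin\varphi).\tag{5.5}$$
The function $\Psi$ is continuous and bounded, and $\Psi(T)<T$ for $T>0$. Taking upper limits gives $T_k\to0$, and so $q_k\to0$ and $c_k\to0$.

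Now (5.3) gives $T_{k+1}\sim q_k$. Since $\|g_{k+1}\|=o(q_k)$, (5.4) gives $q_{k+1}\sim q_k$. Consecutive terms of $\|g_k\|/q_k^4$ then have ratio tending to zero, so $\|g_k\|=o(T_k^4)$. Thus (5.5) becomes $T_{k+1}=T_k-T_k^2+O(T_k^4)$, or
$$\frac1{T_{k+1}}=\frac1{T_k}+1+T_k+O(T_k^2).$$
Summing successively gives $1/T_k\sim k$, then $1/T_k=k+O(\ln k)$, and finally $1/T_k=k+\ln k+O(1)$. Since $q_k=T_k+O(T_k^3)$, the first formula follows. Summing $\ln q_k$ gives the second.

For existence, take $f(x)=\frac12\|x\|^2+\varepsilon\psi(x)$. Here $\psi$ is smooth, is supported within distance $\frac12$ of $x_0=(2,0)$, and has $\nabla\psi(x_0)=(0,1)$. For small $\varepsilon>0$, $f$ is strongly convex and the exact first step satisfies (2.3). It ends at the point $x_1\ne0$ of the search line that is nearest to the origin. As $c_0=0$, we have $\beta_0>0$ and $\varphi_1>0$.

All later iterates lie where $f$ is quadratic. There exact steps satisfy (2.3), and (5.4) and (5.5) hold without error terms. Hence $0<q_k\le\sin\varphi_1<1$ for all $k\ge1$, and the run is infinite and convergent. □

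For comparison, steepest descent has $\varphi_k=0$, so (5.4) shows that it converges Q-quadratically when $A=\lambda I$. In this case the hybrid is the slower method.

## 6. Conclusion

Near a minimizer satisfying Assumption 1, no choice of weights in $[0,1]$ gives the WYL–CD hybrid a Q-order above one on an infinite run with accurate line search. The quotients $r_k$ can approach a positive constant only through line search errors, and $1-2^{1-m}$ is the sharp exponent for those errors. In two variables, Theorems 4.2 and 5.2 give a complete criterion. An infinite convergent wylcd run with exact line search is Q-superlinear if and only if the limiting Hessian is a multiple of the identity, and its rate is then factorial.

These results concern one-step rates in exact arithmetic without restarts, and they place no bound on multistep rates or R-orders. For $n\ge3$, we have not determined which other Hessians admit Q-superlinear runs with accurate line search.

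## References

[1] N. Andrei, *Another hybrid conjugate gradient algorithm for unconstrained optimization*, Numer. Algor., 2008, 47, 143–156.

[2] N. Andrei, *An unconstrained optimization test functions collection*, Adv. Model. Optim., 2008, 10, 147–161.

[3] A. I. Cohen, *Rate of convergence of several conjugate gradient algorithms*, SIAM J. Numer. Anal., 1972, 9, 248–259.

[4] H. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 1972, 16, 431–433.

[5] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[6] R. Fletcher, *Practical Methods of Optimization*, Wiley, New York, 1987.

[7] N. Hamel, N. Benrabia, M. Ghiat and H. Guebbai, *Developing a new conjugate gradient algorithm with the benefit of some desirable properties of the Newton algorithm for unconstrained optimization*, J. Appl. Anal. Comput., 2024, 14(1), 458–472.

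[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Natl. Bur. Stand., 1952, 49, 409–436.

[9] H. Huang, Z. Wei and S. Yao, *The proof of the sufficient descent condition of the Wei-Yao-Liu conjugate gradient method under the strong Wolfe-Powell line search*, Appl. Math. Comput., 2007, 189, 1241–1245.

[10] M. L. Lenard, *Convergence conditions for restarted conjugate gradient methods with inaccurate line searches*, Math. Program., 1976, 10, 32–51.

[11] B. Liu, C. Li and Z. Wen, *The minimum Q-order of BFGS with exact line search is one*, arXiv:2609.00596.

[12] A. Perry, *A modified conjugate gradient algorithm*, Oper. Res., 1978, 26, 1073–1078.

[13] M. J. D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Program., 1976, 11, 42–49.

[14] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Program., 1977, 12, 241–254.

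[15] H. D. Simon, *The Lanczos algorithm with partial reorthogonalization*, Math. Comp., 1984, 42, 115–142.

[16] A. Tychonoff, *Ein Fixpunktsatz*, Math. Ann., 1935, 111, 767–776.

[17] Z. Wei, S. Yao and L. Liu, *The convergence properties of some new conjugate gradient methods*, Appl. Math. Comput., 2006, 183, 1341–1350.
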